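\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{GDSP: A Short Proof of the Sahraei--Gastpar Superposition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the graphical distributed storage problem (GDSP), servers are the vertices of a graph, and the two ends of each edge must jointly recover the file named by its color. Sahraei and Gastpar proved that coding the files separately minimizes the total memory if the graph is smoothly colored, each cluster has one file, and no vertex meets cross edges of two colors. We give a short, self-contained proof of this theorem. The entropy of each server is split in two by the chain rule, and each edge is then checked by a one-line inequality involving only its two ends. The argument extends to clustered hyper-graphs in which every cross hyper-edge requests the file of a single-file cluster, has just one vertex outside that cluster, and otherwise consists of vertices that serve only this file.
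\end{abstract}

\section{Introduction}

In classical distributed storage, every sufficiently large set of servers must be able to recover one common file \cite{dimakis}. Sahraei and Gastpar \cite{gdsp} introduced a more flexible model, the Graphical Distributed Storage Problem (GDSP). The servers are the vertices of a hyper-graph, each hyper-edge is a user, and its color tells which of $N$ independent files that user wants. The aim is to satisfy all users with the least total memory.

The simplest strategy is {\it superposition}: encode each file for its own users, and store the results side by side. Mixing files can do better in general. The main theorem of \cite{gdsp} identifies a class of graphs on which it cannot. In these graphs the servers form clusters with one file each, every edge requests the file of a cluster that it touches, and all the cross edges at any one vertex request the same file.

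The proof in \cite{gdsp} divides the memory of each boundary server according to the smallest memory among its neighbors in another cluster. It then verifies this division in five cases, using entropy bounds on up to four servers at a time. In Section~\ref{sec:graphs} we divide the memory according to what the server itself stores. A server with content $h$ serves at most one file $B$ from outside its cluster, and
\begin{equation*}
H(h)=I(h;B)+H(h|B).
\end{equation*}
We give the first term to $B$ and the second to the file of the server's own cluster. The shares add up automatically, and what remains is one line for an inner edge and one line for a cross edge. The only other ingredient is the standard single-file code, which we construct in Section~\ref{sec:hyper}. There we also extend the argument to a class of hyper-graphs that covers both optimality theorems of \cite{gdsp}.

\subsection{Connections with earlier work}

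The closest argument to ours is the proof of the second theorem in \cite{gdsp}, which treats two clusters whose cross edges all request the only file $A_1$ of the first cluster. That proof splits entropies as above, with $B=A_1$ throughout, and it contains the cross-edge inequality \eqref{eqn:cross} below. It obtains a code for the second cluster by substituting a constant for $A_1$. Our contribution is to let $B$ vary from server to server and to use the resulting entropies only as memory sizes. Inequality \eqref{eqn:inner} shows that these sizes suffice even when adjacent servers condition on different files.

Li and Sun \cite{lisun} study the same model with equal memories and determine the graphs that attain the two highest rates. Their converse bounds use similar accounting: the information a server must hold about one file limits the room left for another. Peeling off one source at a time by the chain rule is also the classical way to prove that superposition is optimal in symmetrical multilevel diversity coding \cite{roche,yeung}. We are not aware of a proof of the main theorem of \cite{gdsp} other than the original one.

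The single-file result is well known. It appears as \cite[Prop.~3]{gdsp}, where it is deduced from the multicast theorem of \cite{ahlswede}, and a version for neighborhoods in a network goes back to Naor and Roth \cite{naor}. We prove it by the usual random linear coding argument, as in \cite{ho}.

\section{Graphs with One File per Cluster}
\label{sec:graphs}

We work in the model of \cite{gdsp}. The files $A_1,\dots,A_N$ are independent and uniform on $\mathbb{F}_q^F$, and entropies are in base $q$. Each edge of a finite graph $G=(\mathcal{V},E)$ has a color in $\mathcal{N}=\{1,\dots,N\}$. Vertex $v$ stores a function $h_v$ of the files. The assignment $(h_v)$ is {\it valid}, with memory allocation $(M_v)$, if $H(h_v)\le M_vF$ for all $v$ and
\begin{equation}
H(A_c|h_u,h_v)=0\quad\text{for each edge $\{u,v\}$ of color $c$.}
\label{eqn:decode}
\end{equation}
A number $M$ is {\it achievable} if there are valid assignments, one for each $F$, with $\lim_{F\to\infty}\sum_v M_v\le M$. We write $M^*(G)$ for the infimum of the achievable numbers.

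Let $\mathcal{N}_1,\dots,\mathcal{N}_L$ be a partition of the colors, and let $G_\ell$ keep only the edges with colors in $\mathcal{N}_\ell$. The superposition algorithm of \cite{gdsp} solves each $G_\ell$ optimally and stores the solutions side by side. Its total memory is $\sum_\ell M^*(G_\ell)$, so for every graph
\begin{equation}
M^*(G)\le\sum_{\ell=1}^L M^*(G_\ell).
\label{eqn:easy}
\end{equation}

\begin{definition}[Smooth Coloring \cite{gdsp}]
The graph $G$ is smoothly colored with respect to $\mathcal{N}_1,\dots,\mathcal{N}_L$ if $\mathcal{V}$ is partitioned into clusters $\mathcal{V}_1,\dots,\mathcal{V}_L$ so that every edge with color in $\mathcal{N}_\ell$ has at least one end in $\mathcal{V}_\ell$. An edge between different clusters is a cross edge. The set $\mathcal{F}_{k,j}$ consists of the vertices of $\mathcal{V}_j$ that lie on a cross edge with color in $\mathcal{N}_k$. Here $k=j$ is allowed.
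\end{definition}

We will use one fact, proved as Proposition~\ref{prop:single} in the next section: if all edges have the same color, and numbers $x_v\ge0$ satisfy $x_u+x_v\ge1$ on every edge, then $\sum_v x_v$ is achievable.

\begin{theorem}[{\cite[Thm.~1]{gdsp}}]
\label{thm:main}
Let $G$ be smoothly colored with respect to $\mathcal{N}_1,\dots,\mathcal{N}_L$, with $|\mathcal{N}_\ell|=1$ for every $\ell$. If $\mathcal{F}_{k,j}\cap\mathcal{F}_{\ell,j}=\varnothing$ for all $j$ and all $k\ne\ell$, then $M^*(G)=\sum_\ell M^*(G_\ell)$.
\end{theorem}

\begin{IEEEproof}
Label the colors so that $\mathcal{N}_\ell=\{\ell\}$, and fix any $F$ and any valid assignment $(h_v)$. A vertex $v\in\mathcal{V}_j$ belongs to $\mathcal{F}_{k,j}$ for at most one $k\ne j$. Let $B_v=A_k$ if there is such a $k$, and let $B_v$ be a constant otherwise. Split $H(h_v)$ into shares: color $j$ gets $H(h_v|B_v)$, color $k$ (if it exists) gets $I(h_v;B_v)$, and the other colors get zero.

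Take an edge $\{u,v\}$ of color $c$, with $u\in\mathcal{V}_c$. We claim that the shares of color $c$ at $u$ and $v$ add up to at least $F$.
\begin{itemize}
\item If $v\in\mathcal{V}_c$, then $A_c$ is independent of $(B_u,B_v)$, so $H(A_c|B_u,B_v)=F$. By \eqref{eqn:decode},
\begin{equation}
\begin{aligned}
F&\le H(h_u,h_v|B_u,B_v)\\
&\le H(h_u|B_u)+H(h_v|B_v).
\end{aligned}
\label{eqn:inner}
\end{equation}
\item If $v\notin\mathcal{V}_c$, then $B_v=A_c$. Also $u\in\mathcal{F}_{c,c}$, so $B_u$ is constant by the disjointness hypothesis. By \eqref{eqn:decode} and the chain rule,
\begin{equation}
F=I(h_u,h_v;A_c)\le H(h_u)+I(h_v;A_c).
\label{eqn:cross}
\end{equation}
\end{itemize}
In both cases the right side is the sum of the two shares, which proves the claim.

Apply Proposition~\ref{prop:single} to $G_c$, with the shares of color $c$ divided by $F$. It shows that these shares total at least $FM^*(G_c)$. Summing over the colors gives
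\begin{equation*}
\sum_c M^*(G_c)\le\frac1F\sum_v H(h_v)\le\sum_v M_v.
\end{equation*}
This holds for every valid assignment, so equality holds in \eqref{eqn:easy}.
\end{IEEEproof}

The disjointness hypothesis cannot simply be dropped. Consider the cycle $v_1v_2v_3v_4$ with edges colored $1,2,1,2$ in this order. It is smoothly colored, with clusters $\{v_1,v_3\}$ and $\{v_2,v_4\}$. Each $G_\ell$ consists of two disjoint edges, so superposition needs memory $4$. The butterfly code of \cite{ahlswede} needs only $3$: store nothing at $v_1$, and store $A_1$, $A_1+A_2$ and $A_2$ at $v_2$, $v_3$ and $v_4$.

\section{Hyper-graphs with One or More Files}
\label{sec:hyper}

Now let the members of $E$ be nonempty sets of vertices. In place of \eqref{eqn:decode}, a hyper-edge $S$ of color $c$ must recover $A_c$ from $(h_v)_{v\in S}$. The definitions of $M^*$ and $G_\ell$ are unchanged, and \eqref{eqn:easy} still holds. We begin with the single-file fact used above, which is valid over every finite field.

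\begin{proposition}
\label{prop:single}
Suppose all hyper-edges of $G$ have the same color. If numbers $x_v\ge0$ satisfy $\sum_{v\in S}x_v\ge1$ for all $S\in E$, then $\sum_v x_v$ is achievable.
\end{proposition}

\begin{IEEEproof}
For each $F$, let $v$ store the inner products of the file with $\lceil x_vF\rceil+|E|$ vectors of $\mathbb{F}_q^F$, all chosen independently and uniformly. A hyper-edge sees at least $F+|E|$ of these vectors. It can decode unless some nonzero vector is orthogonal to all of them, which has probability at most $q^Fq^{-F-|E|}=q^{-|E|}$. Since $|E|q^{-|E|}<1$, some choice serves all hyper-edges. The allocation $M_v=x_v+(|E|+1)/F$ suffices for it, and tends to $x_v$.
\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:main}. The rest of the section is an extension, on which that proof does not depend. It gives one answer to the question in \cite[Sec.~IV]{gdsp} of finding a hyper-graph analogue of smooth coloring for which superposition is exact. Call a vertex {\it monochromatic} if all hyper-edges containing it have the same color.

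\begin{theorem}
\label{thm:hyper}
Let the colors and the vertices of a hyper-graph $G$ be partitioned into $\mathcal{N}_1,\dots,\mathcal{N}_L$ and $\mathcal{V}_1,\dots,\mathcal{V}_L$. Suppose that, for each $\ell$, every hyper-edge $S$ with color in $\mathcal{N}_\ell$ satisfies one of the following:
\begin{itemize}
\item[(a)] $S\subseteq\mathcal{V}_\ell$;
\item[(b)] $|\mathcal{N}_\ell|=1$, exactly one vertex of $S$ lies outside $\mathcal{V}_\ell$, and the other vertices of $S$ are monochromatic.
\end{itemize}
Then $M^*(G)=\sum_\ell M^*(G_\ell)$.
\end{theorem}

\begin{IEEEproof}
Fix $F$ and a valid assignment. Call a color $c$ {\it foreign} at $v\in\mathcal{V}_j$ if $c\notin\mathcal{N}_j$ and $v$ lies in a hyper-edge of color $c$. By (b), such a color forms a class by itself. Let $B_v$ be the tuple of files whose colors are foreign at $v$. Give the share $H(h_v|B_v)$ to the class $\mathcal{N}_j$, and the share $I(h_v;A_c)$ to each foreign class $\{c\}$. As the files are independent, the foreign shares sum to at most $I(h_v;B_v)$, so all the shares at $v$ sum to at most $H(h_v)$. As before, it is enough to show that the shares of each class $\mathcal{N}_\ell$ total at least $FM^*(G_\ell)$.

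Suppose first that $\mathcal{N}_\ell=\{c\}$, and let $S$ have color $c$. In case (a), the file $A_c$ is independent of $(B_u)_{u\in S}$, and as in \eqref{eqn:inner} we get
\begin{equation*}
F\le\sum_{u\in S}H(h_u|B_u).
\end{equation*}
In case (b), let $v$ be the outside vertex. The other vertices of $S$ have no foreign colors, so their shares are their full entropies. As in \eqref{eqn:cross},
\begin{equation*}
F\le I(h_v;A_c)+\sum_{u\in S\setminus\{v\}}H(h_u).
\end{equation*}
Proposition~\ref{prop:single} now gives the required bound.

If $|\mathcal{N}_\ell|>1$, every hyper-edge of $G_\ell$ lies inside $\mathcal{V}_\ell$, and we use the substitution from the proof of \cite[Thm.~2]{gdsp}. Let $B$ be the tuple of all files with colors outside $\mathcal{N}_\ell$. It includes $B_v$ for each $v\in\mathcal{V}_\ell$, so by averaging some value $b$ satisfies
\begin{equation*}
\sum_{v\in\mathcal{V}_\ell}H(h_v|B=b)\le\sum_{v\in\mathcal{V}_\ell}H(h_v|B)\le\sum_{v\in\mathcal{V}_\ell}H(h_v|B_v).
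\end{equation*}
Substitute $b$ for $B$ in $h_v$ for $v\in\mathcal{V}_\ell$, and store nothing elsewhere. Decoding succeeds for every value of the files, so this assignment is valid for $G_\ell$. By independence, its total entropy is the leftmost sum. For longer files, apply it to each block of $F$ symbols, and store the boundedly many leftover symbols at every vertex. Thus the leftmost sum is at least $FM^*(G_\ell)$, as required.
\end{IEEEproof}

Theorem~\ref{thm:hyper} contains Theorem~\ref{thm:main}, where the vertices of each $\mathcal{F}_{c,c}$ are monochromatic. It also contains \cite[Thm.~2]{gdsp}, whose hypotheses are a smooth coloring with $L=2$, $|\mathcal{N}_1|=1$ and $\mathcal{F}_{2,1}=\mathcal{F}_{2,2}=\varnothing$. There every vertex of $\mathcal{V}_1$ is monochromatic, and every cross edge satisfies (b).

\section{Conclusion and Future Work}

Under the hypotheses of Theorem~\ref{thm:main}, one use of the chain rule at each server turns any code into memory allocations that suffice for the separate files. The same division works for the hyper-graphs of Theorem~\ref{thm:hyper}. These conditions are sufficient, and we do not claim that they are necessary. It would be interesting to characterize all colored graphs on which superposition minimizes the total memory.

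\end{document}
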